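# Online Bias in Watermarked Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding and distortion-free watermarking both promise to leave the output distribution of a language model unchanged. We show that their combination can break this promise when the draft model is trained online. The draft then depends on the watermark key, and even the law of a single token, averaged over the key, can move away from the target. A memoryless decoder avoids this bias exactly when it is drafter invariant in law. For any number of drafts and any amount of memory, a decoder with optimal acceptance avoids it only if its whole output stream is distributed as unwatermarked text. For one draft we prove an asymptotically sharp law: twice the watermark strength is at most the relative excess of rejections plus the relative bias. The bias needs no adversary. If a draft that misses one token is simply corrected at its first rejection, the harmonic sum of the biases is at least the Jeffreys divergence of the detector's score. With Gumbel-max proposals and standard verification, a missed token of probability 0.1 is served with probability 0.018 from the second response on.

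## 1 Introduction

Speculative decoding preserves the target distribution for every draft model (Leviathan et al., 2023; Chen et al., 2023). This is why a service can retrain its draft on live traffic without checking the outputs again (Liu et al., 2024; Qian et al., 2026). A distortion-free watermark makes a similar promise on average over its key (Aaronson & Kirchner, 2023).

Hu & Huang (2024) proved that a single-draft decoder cannot reproduce a prescribed nontrivial watermark at the optimal acceptance rate. Later decoders escape this theorem by letting the watermarked token depend on the draft. He et al. (2026) reach optimal acceptance with the maximal mutual information between token and key. TextSeal2 (Sander et al., 2026) keeps the acceptance rate and most of the detection power.

The distortion-freeness proofs for these decoders treat the draft as independent of the key. The WOSpec paper (Anonymous, 2027) observes that online training removes this independence. It adopts a drafter-invariant decoder to keep the watermark strength stable, and notes that a key-dependent draft can change the acceptance rate. We ask about the guarantee underneath: *once the draft has learned from watermarked output, does the decoder still sample from the target?*

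In general it does not. Suppose the target gives a token $a$ probability 0.1, and the draft puts this mass on a wrong token $k$. Propose by the keyed Gumbel-max race, verify in the standard way, and replace the draft by the target at the first rejection. For 90% of keys, $k$ loses the race in every response, so nothing is rejected, nothing is learned, and $a$ is never served. For the other keys the draft is corrected, and $a$ is then served only if it wins its own race. Its overall probability falls to 0.018, while the acceptance rate is perfect after the first response.

We show that this behavior is unavoidable at optimal acceptance, and we quantify it.

- **Drafter invariance is necessary.** A memoryless decoder stays unbiased under online training if and only if it is drafter invariant in law. Otherwise a single update, based on one bit of the served text, creates bias (Section 4.1).
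- **Memory and extra drafts do not help.** Optimal acceptance and online unbiasedness force all served tokens to be independent. This extends the theorem of Hu & Huang beyond their framework, to any number of drafts and to decoders with memory (Section 4.2).
- **A sharp three-way trade-off.** For one draft, watermark strength is paid for in extra rejections or in bias, at the same rate (Section 4.3).
- **Ordinary training causes the bias.** We bound the bias of a correct-on-rejection learner below by the detectability of the watermark, with the best possible constant (Section 4.4). Section 5 treats accurate drafts and soft-label distillation.

## 2 Related Work

**Watermarking with speculative decoding.** One family of decoders verifies against a watermarked target and loses acceptance (Hu & Huang, 2024; Li et al., 2026; Liu et al., 2026). Another verifies against the original target and keeps it (Hu & Huang, 2024; Dathathri et al., 2024; He et al., 2026; Sander et al., 2026). The guarantees of the second family remain correct for drafts independent of the key. To our knowledge, its output law under online training has not been studied.

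**Drafter invariance and multiple drafts.** Daliri et al. (2025) introduced drafter invariance for reproducibility, building on correlated sampling (Bavarian et al., 2020), and Rowan et al. (2025) extended it to lists. Liu et al. (2026) and Anonymous (2027) use it to stabilize detection, and the latter proves that it suffices for distortion-freeness online. We prove the converse. Pairs of distributions that differ in one token, which we use throughout, are the hard instances of Daliri et al. Optimal multi-draft acceptance is the transport problem of Sun et al. (2023). Liu et al. (2026) remark that the trade-off persists for a fixed number of drafts; we know of no earlier proof for more than one.

**Reused randomness.** Under a reused key, responses are dependent, so their *joint* law is distorted (Wu et al., 2024; 2026). Undetectable watermarks are designed to hide this (Christ et al., 2024). In that setting each response still has the correct marginal law. The bias studied here is in the marginal, and plain watermarked generation does not have it. More broadly, adaptive inputs are known to break algorithms that reuse their coins (see Hoza & Klivans, 2018).

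## 3 Problem Formulation

**Online rounds.** Let $\mathcal W$ be a vocabulary of $N$ tokens and $D$ the total variation distance. We follow one watermark context along the stream. Round $t$ is the $t$-th response that reaches this context, and $p_t,q_t$ are the target and draft distributions there. The prompts may all differ: with a chat template, every response starts in the same context (Anonymous, 2027, Appendix D).

**Decoders.** In round $t$, a decoder receives $q_t$ and proposes a list $\mathcal X_t$ of $K$ tokens, written $X_t$ if $K=1$. It then receives $p_t$ and commits a token $Y_t$. The round is a *rejection* if $Y_t\notin\mathcal X_t$. The decoder may use a random key $\kappa$ drawn once, fresh coins, and any memory of earlier rounds.

A decoder is *memoryless* if it applies one fixed rule to $(\kappa,p_t,q_t)$ and fresh coins. We then write $W_\kappa(p,q)$ for the law of the committed token given the key.

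**Learners.** The targets are chosen in advance. A *learner* chooses $q_t$ as a function of $p_1,\dots,p_t$ and the earlier proposals and committed tokens. It never sees the key. A *fixed schedule* is a sequence of pairs $(p_t,q_t)$ chosen in advance.

**Definition 1.** A decoder is *offline unbiased* if $Y_t\sim p_t$ for all $t$ under every fixed schedule. It is *online unbiased* if this holds for all targets and all learners. It has *optimal acceptance* if, under every fixed schedule, $\mathcal X_t\sim q_t^{\otimes K}$ and the rejection probability is the minimum over all couplings of $q_t^{\otimes K}$ and $p_t$.

Probabilities include the draw of the key, and all decoders below are assumed offline unbiased. For $K=1$, the minimum rejection probability is $D(p_t,q_t)$.

**Watermark strength.** The key determines independent uniform scores $(U_v)_{v\in\mathcal W}$ and may contain anything else. As in Anonymous (2027), the strength of a committed token is $\mathbb E[U_Y]-\frac12$. With $S_v=-\log U_v$, the Gumbel-max token $Z_p=\arg\min_v S_v/p_v$ has law $p$ and, by Proposition 4 of that paper, strength

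$$\Delta(p)=\sum_v\frac{p_v}{1+p_v}-\frac12=\sum_v\frac{p_v(1-p_v)}{2(1+p_v)}.$$

Three memoryless decoders propose $X=Z_q$.

- **PFR** (Liu et al., 2026) commits $Z_p$.
- **MSE** (Hu & Huang, 2024) accepts if a fresh uniform $B$ satisfies $B<p_X/q_X$. Otherwise it samples in proportion to $[p-q]_+$.
- **MSE-Pseudo** (He et al., 2026) is MSE with $B$ and the residual sample taken from independent parts of the key.

The last two have optimal acceptance, as does TextSeal2 with one draft token.

**Problem.** *(Q1)* Which decoders are online unbiased? *(Q2)* How large must the bias be at a given watermark strength and acceptance rate? Sections 4.1 and 4.2 answer (Q1), and Sections 4.3 and 4.4 answer (Q2). Full proofs are in Appendix A.

## 4 Bias under Online Training

### 4.1 Drafter Invariance Is Necessary

**Definition 2.** A memoryless decoder is *drafter invariant in law* if, for all $p,q,q'$, we have $W_\kappa(p,q)=W_\kappa(p,q')$ almost surely.

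Pathwise drafter invariance implies this property. The two agree up to null sets when the key determines the output.

**Theorem 1 (Characterization).** *For any $K$, a memoryless decoder is online unbiased if and only if it is drafter invariant in law. Moreover, fix a constant target $p$, drafts $q,q'$ and a token $a$. Some learner that uses only these drafts, and observes only whether $Y_1=a$, has*

$$\big|\Pr[Y_2=a]-p_a\big|\ \ge\ \tfrac12\,\mathbb E\big[(W_\kappa(p,q)_a-W_\kappa(p,q')_a)^2\big].$$

The proof uses only that the output space is finite. It therefore also applies to whole responses of bounded length, with any draft tree and any verification rule.

### 4.2 Optimal Acceptance with Memory and Several Drafts

A decoder with memory could rotate keys, track what the learner has seen, or compensate for earlier outputs. The next result covers all such strategies.

**Theorem 2 (Impossibility).** *Let $N\ge3$ and $K\ge1$. A decoder with optimal acceptance is online unbiased if and only if, for all targets and learners, $Y_1,Y_2,\dots$ are independent with laws $p_1,p_2,\dots$ In that case:*

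*(i) if the decoder is memoryless, then $W_\kappa(p,q)=p$ almost surely, so its output carries no watermark;*

*(ii) with any memory, $\frac1T\sum_{t\le T}\mathbb E[U_{Y_t}]-\frac12\le\sqrt{N/(12T)}$.*

*Proof sketch.* Condition on everything the learner has seen. The conditional law of the next token cannot depend on the draft, or the learner could bias it. Optimal acceptance then forces the conditional probability of a token $a$ to depend only on $p_a$. These functions sum to one, so each is the identity.

For memoryless single-draft decoders, part (i) also follows from Theorem 1 and the theorem of Hu & Huang (2024). Their framework assumes that the watermarked law does not depend on the draft. Theorem 1 shows that online training forces this assumption.

### 4.3 Strength, Rejections and Bias

For a single-draft decoder, define two costs.

- The *rejection overhead* $\rho\ge0$ is the least number such that $\Pr[X_t\ne Y_t]\le(1+\rho)D(p_t,q_t)$ in every round of every fixed schedule.
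- The *online bias* $\beta\ge0$ is the least number such that $\Pr[Y_t=a]\ge(1-\beta)\,p_t(a)$ for all targets, learners, rounds and tokens.

Thus $\beta=0$ means online unbiased. We measure strength with a perfect draft, which is the goal of training. Given $p$, let the targets be independent uniformly random relabelings of $p$, let $q_t=p_t$, and put $\Delta_T(p)=\frac1T\sum_{t\le T}\mathbb E[U_{Y_t}]-\frac12$.

**Theorem 3 (Three-way trade-off).** *Let $p$ be supported on $n<N$ tokens.*

*(i) Every single-draft decoder with $\rho<\infty$, with or without memory, satisfies*

$$2\Delta_T(p)\ \le\ \rho+\beta+\frac nN+\sqrt{\frac{2\pi}{N}}+\sqrt{\frac{N}{3T}}.$$

*(ii) For all $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2\le1$, some memoryless decoder has $\rho\le\lambda_1$, $\beta\le\lambda_2$ and, for $p$ uniform on $n$ tokens,*

$$2\Delta_T(p)=(\lambda_1+\lambda_2)\,\frac{n-1}{n+1}.$$

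For a long stream and a large vocabulary, part (i) reads

$$2\Delta\le\rho+\beta .$$

Part (ii) shows that this is sharp for every split between the two costs, up to the maximal value $2\Delta=1$. PFR pays entirely in rejections and MSE entirely in bias.

*Proof sketch.* Let the draft confuse a token $a$ with a token $k$. The decoder must reject whenever it proposes $k$. Where the watermark favors $a$, it can either reject in order to commit $a$, or commit $a$ less often than it would with a perfect draft. The first choice costs rejections, and a learner can turn the second into bias. A martingale argument shows that the past outputs predict all but a vanishing part of the watermark strength, so the learner does not need the key.

### 4.4 Correcting the Draft on Rejection

The learners above are worst cases. We now consider the simplest form of error-driven distillation (Liu et al., 2024): *keep the draft until the first rejection, then replace it by the target.*

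For $r_a>0=r_k$, let $r^{a\to k}$ be the distribution $r$ with the mass of $a$ moved to $k$. Run this learner with constant target $r$ and initial draft $r^{a\to k}$. Let $b_t$ be the deficit $r_a-\Pr[Y_{t+1}=a]$, summed over the choice of $a$ and averaged over $k$ and over the relabelings $r$ of $p$. Equivalently, $b_t$ is the mean relative deficit of the missed token when that token is drawn from the target.

Let $P_0$ be the uniform law on $[0,1]$. Let $P_1$ be the law of $U_Y$ under a perfect draft, averaged over the same relabelings. Call a decoder *local* if, under a perfect draft, $U_Y$ is independent of $U_k$ for each token $k$ of probability zero. MSE, MSE-Pseudo and TextSeal2 are local.

**Theorem 4 (Bias is at least detectability).** *Let $p$ have support size $n<N$. For every local, memoryless, single-draft decoder with optimal acceptance, $b_t\ge0$ and*

$$\sum_{t\ge1}\frac{b_t}{t}\ \ge\ \mathrm{KL}(P_1\|P_0)+\mathrm{KL}(P_0\|P_1).$$

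*If $P_1\ne P_0$, then $b_t>0$ for every $t\ge1$. The right side cannot be multiplied by any constant greater than one. If the proposal is $Z_q$, then for every $t\ge1$,*

$$\Pr[Y_{t+1}=a]=\frac{2r_a^2}{1+r_a},\qquad b_t=2\Delta(p).$$

The right side of the inequality, the Jeffreys divergence, is the sum of the two Stein exponents of the test based on the scores. A watermark that leaves some randomness in the output may let the bias decay over time, but cannot reduce its harmonic sum below this value.

**Implication for online learning.** The usual fluctuations under a fixed key have mean zero, so they average out across independent contexts. The bias in Theorem 4 has a sign: the service under-produces what the initial draft missed. For Gumbel-max proposals it is permanent, and it equals exactly twice the watermark strength.

## 5 Examples

Theorem 4 uses a draft that omits a token. Bias also arises for accurate drafts with full support, over arbitrary prompts.

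**Proposition 1 (Serving the untrained draft).** *Run MSE-Pseudo on any targets, with a learner that changes its parameters only after a rejection. Let $q_t^0$ be the draft distribution that the initial parameters give in round $t$. Suppose that in each round $s$, $q_s^0$ and all possible $q_s$ lie within a factor $e^{\pm\varepsilon}$ of $p_s$ at every token. Then*

$$D\big(\mathrm{law}(Y_t),\,q_t^0\big)\ \le\ \Pr[X_t\ne Y_t]+2\varepsilon^2 .$$

The initial error $D(q_t^0,p_t)$ can be of order $\varepsilon$. If training removes the rejections, the service therefore samples from the *untrained draft*, up to second order.

Bias also arises when the draft is fitted to the exact target at all visited histories, as in Anonymous (2027). The key then enters only through which histories are visited.

**Proposition 2 (Soft labels).** *Let the target draw a first token from $p$ and then repeat it once. Let the draft be a single distribution used at every history, initially $p$. After one response, refit it by minimizing the cross-entropy to the target at the two visited histories. Under MSE or MSE-Pseudo, the next response begins with $v$ with probability*

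$$p_v\Big(\frac12+\Delta(p)+\frac{p_v}{1+p_v}\Big).$$

*This law equals $p$ only if $p$ is uniform on its support.*

Table 1: **Probability of one token in the second response**, averaged over the key and computed in closed form. A drafter-invariant decoder serves the target probability in every row.

| Initial draft and update | Decoder | Target | Served |
|---|---|---|---|
| Misses the token; corrected on rejection | MSE, MSE-Pseudo | 0.5 | 0.333 |
| Misses the token; corrected on rejection | MSE, MSE-Pseudo | 0.1 | 0.018 |
| $(0.55,0.45)$; corrected on rejection | MSE-Pseudo | 0.5 | 0.545 |
| $(0.9,0.1)$; refitted as in Proposition 2 | MSE, MSE-Pseudo | 0.1 | 0.066 |

**Limitations.** We ran no language-model experiments. Our examples let the draft react to a single context. A small neural draft shared among many contexts may learn little about each, so its bias may be much smaller. Theorems 2 and 3 allow an update after every round, and their strength bounds concern a detector with fixed scores. Theorems 3 and 4 concern one draft, and $\rho$ and $\beta$ are worst-case quantities.

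## 6 Conclusion

Under a reused watermark key, training the draft can change what a speculative decoder samples. For memoryless decoders, drafter invariance in law is exactly the property that prevents this. At optimal acceptance, neither memory nor additional drafts can preserve both the target law and a lasting watermark for a fixed detector. A service that trains its draft online can use an invariant decoder, change keys with each update, or train only on data independent of the key.

## A Proofs

### A.1 Setting

Learners are deterministic; a randomized learner is handled by conditioning on its coins. The *record* of rounds $1,\dots,t-1$ consists of their proposals and committed tokens. It takes finitely many values.

Under a learner, a record $h$ determines the drafts used in those rounds. The fixed schedule with those drafts produces $h$ for exactly the same keys and decoder coins. Hence, for a given pair in round $t$, the law of that round given $h$ is the same under the learner and under this schedule.

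For Theorems 3 and 4, let $\mathcal O$ be the set of relabelings of $p$. A *triple* is $(r,a,k)$ with $r\in\mathcal O$ and $r_a>0=r_k$. Write $r'=r^{a\to k}$, which also lies in $\mathcal O$. The *swap* $(r,a,k)\mapsto(r',k,a)$ is an involution on triples. For a random quantity $F$ indexed by triples, put

$$\langle F\rangle=\frac1{|\mathcal O|\,(N-n)}\sum_{(r,a,k)}\mathbb E\,F(r,a,k).$$

This functional is invariant under the swap, and $\langle r_a\rangle=1$.

### A.2 Proof of Theorem 1

Suppose the decoder is invariant in law. A given learner can use only finitely many drafts in round $t$. So, almost surely, the law of $Y_t$ given the key and the record is $W_\kappa(p_t,q_t)=W_\kappa(p_t,p_t)$. Its mean is $p_t$.

Conversely, let $w=W_\kappa(p,q)_a$ and $w'=W_\kappa(p,q')_a$, both of mean $p_a$. In round 2, use $q$ if $Y_1=a$ and $q'$ otherwise. If round 1 uses $q$, then

$$\Pr[Y_2=a]=\mathbb E[w^2+(1-w)w']=p_a+\mathbb E[w(w-w')].$$

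If round 1 uses $q'$, then

$$\Pr[Y_2=a]=\mathbb E[w'w+(1-w')w']=p_a+\mathbb E[w'(w-w')].$$

The two biases differ by $\mathbb E[(w-w')^2]$, so one of them has at least half this size. If both vanish, then $w=w'$ almost surely. ∎

### A.3 Proof of Theorem 2

Independence with the stated laws implies online unbiasedness. For the converse, fix a schedule for the first $t-1$ rounds and a record $h$ with $\Pr[h]>0$. For a pair $(p,q)$ in round $t$, let

$$w(p,q)_a=\Pr[Y_t=a\mid h],\qquad \ell(q)_a=\Pr[a\in\mathcal X_t\mid h].$$

The second quantity does not depend on $p$, because the list is proposed first.

*Step 1: the draft does not matter.* Consider the learner that follows the schedule and, in round $t$, uses $q$ on the record $h$ and $p$ on all other records. Under it, $Y_t$ has law $p+\Pr[h]\,(w(p,q)-w(p,p))$. Hence $w(p,q)=w(p,p)$, which we denote by $w(p)$.

*Step 2: $w(p)_a$ depends only on $p_a$.* Fix $a$ and $x\in(0,1)$, and let $\Sigma=\{p:p_a=x\}$. For $p\in\Sigma$ of full support, define a draft $q$ by

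$$1-(1-q_a)^K=x,\qquad q_v=(1-q_a)\,\frac{p_v}{1-x}\quad(v\ne a).$$

Take any $p'\in\Sigma$ and run round $t$ with the fixed pair $(p',q)$. The events $\{Y_t=a\}$ and $\{a\in\mathcal X_t\}$ both have probability $x$. Their two set differences therefore have the same probability $m=\Pr[Y_t=a,\ a\notin\mathcal X_t]$, and

$$|w(p')_a-\ell(q)_a|\le m/\Pr[h]. \tag{1}$$

We claim that $m=0$ when $p'$ is close enough to $p$, and that $m\le D(p,p')$ always.

If $K=1$, then $q=p$. A maximal coupling has $\Pr[X_t=Y_t=a]=\min\{p'_a,q_a\}=x$, so $m=0$.

If $K\ge2$, then $m$ is at most the minimum rejection probability, so it suffices to exhibit couplings. Put $g_v=p'_v/p_v$ and suppose that $|g_v-1|\le\frac12$ for all $v$. Commit $a$ whenever it is listed. Otherwise the first two proposals $X,X'$ are independent with law $\bar p_v=p_v/(1-x)$ on $v\ne a$. Commit $X$ with probability $\frac12(1+g_X-g_{X'})$, and $X'$ otherwise. Since $\sum_{v\ne a}\bar p_vg_v=1$, token $v$ is then committed with conditional probability

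$$2\bar p_v\cdot\tfrac12(1+g_v-1)=\frac{p'_v}{1-x}.$$

This coupling has output law $p'$ and never rejects. For general $p'$, compose the coupling for $p$ with a maximal coupling of $p$ and $p'$. It rejects with probability at most $D(p,p')$, which proves the claim.

By (1), $w(p')_a=\ell(q)_a=w(p)_a$ for $p'$ near $p$. So $w(\cdot)_a$ is locally constant on the convex set of full-support members of $\Sigma$, and equals a constant $f_a(x)$ there. For any other $p'\in\Sigma$, let $p\to p'$ in (1) to get $w(p')_a=f_a(x)$. Offline unbiasedness gives the cases $x\in\{0,1\}$, with $f_a(0)=0$ and $f_a(1)=1$.

*Step 3: $w(p)=p$.* This step is the functional-equation argument of Hu & Huang (2024). For distinct tokens $a,b,c$ and $x,y\ge0$ with $x+y\le1$,

$$f_a(x)+f_b(y)+f_c(1-x-y)=1.$$

Comparing with the arguments $(x+y,0)$ and $(0,x+y)$ gives $f_a(x)+f_b(y)=f_a(x+y)=f_b(x+y)$. So all the $f_a$ equal one additive function. It is nonnegative, hence monotone, and equals 1 at 1. It is therefore the identity.

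By Appendix A.1, under any learner $Y_t$ has law $p_t$ given the record. This proves independence.

*Consequences.* For (i), use the same pair in two rounds. Then $\mathbb E[W_\kappa(p,q)_a^2]=\Pr[Y_1=Y_2=a]=p_a^2$, so $W_\kappa(p,q)_a$ has variance zero.

For (ii), let $\hat p_v$ be the frequency of $v$ among $Y_1,\dots,Y_T$. Independence gives $\mathrm{Var}(\hat p_v)\le\mathbb E[\hat p_v]/T$. By Cauchy–Schwarz, the average strength is

$$\sum_v\mathrm{Cov}(\hat p_v,U_v)\le\sum_v\sqrt{\frac{\mathbb E[\hat p_v]}{12T}}\le\sqrt{\frac N{12T}}.\qquad∎$$

### A.4 Proof of Theorem 3

**Part (i).** In the stream defining $\Delta_T(p)$, let $H_t=(p_s,Y_s)_{s\le t}$. Fix $t$. For a pair $(r,q)$ in round $t$, let $V(q)$ and $W(r,q)$ be the laws of $X_t$ and $Y_t$ given $H_{t-1}$. These are functions of $H_{t-1}$, so a learner can evaluate them.

The bounds defining $\rho$ and $\beta$ hold for each target sequence, and hence on average over $p_1,\dots,p_{t-1}$. Since $\rho<\infty$, a perfect draft is never rejected, so $V(r)=W(r,r)$. By offline unbiasedness, $W(r,q)$ and $V(r)$ vanish outside the support of $r$.

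*Step 1: one substitution.* For a triple $(r,a,k)$, put

$$x=V(r)_a,\qquad y=V(r')_k,\qquad w=W(r,r')_a .$$

Under the pair $(r,r')$, token $a$ is never proposed and token $k$ is never committed. Committing $a$ and proposing $k$ therefore each imply a rejection. Since $D(r,r')=r_a$,

$$\mathbb E\max\{w,y\}\le(1+\rho)\,r_a .$$

Now let the target in round $t$ be $r$. Consider the learner that uses perfect drafts before round $t$, and then uses $r'$ if $w<x$ and $r$ otherwise. It has $\Pr[Y_t=a]=\mathbb E\min\{x,w\}=r_a-\mathbb E[x-w]_+$, so $\mathbb E[x-w]_+\le\beta r_a$. As $\max\{x,y\}\le\max\{w,y\}+[x-w]_+$, we obtain

$$\langle\max\{x,y\}\rangle\le1+\rho+\beta. \tag{2}$$

*Step 2: the predictable part of the strength.* Draw $\tilde Y$ from $V(p_t)$ with new coins, and draw $J$ uniformly outside the support of $p_t$. The target $p_t$ is independent of $(\kappa,H_{t-1})$, and the swap exchanges $x$ with $y$ and $a$ with $k$. Hence, by (2),

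$$\Pr[U_{\tilde Y}>U_J]=\big\langle x\,\mathbb 1\{U_a>U_k\}\big\rangle=\tfrac12\big\langle x\,\mathbb 1\{U_a>U_k\}+y\,\mathbb 1\{U_k>U_a\}\big\rangle\le\frac{1+\rho+\beta}2 .$$

Let $\hat F$ be the empirical distribution function of the $N$ scores. Ties have probability zero, so

$$\mathbb E\,\hat F(U_{\tilde Y})\le\frac nN+\Big(1-\frac nN\Big)\frac{1+\rho+\beta}2 .$$

Massart (1990) gives $\Pr[\sup_u|\hat F(u)-u|>z]\le2e^{-2Nz^2}$ for all $z>0$. The supremum therefore has mean at most $\sqrt{\pi/(2N)}$, and

$$2\,\mathbb E[U_{\tilde Y}]-1\le\rho+\beta+\frac nN+\sqrt{\frac{2\pi}N}. \tag{3}$$

*Step 3: the unpredictable part.* We use the martingale variation bound familiar from repeated games (Aumann & Maschler, 1995). Let $M_t=\mathbb E[U\mid H_t]\in\mathbb R^N$. Then $\mathbb E[U_{Y_t}]=\mathbb E[M_t(Y_t)]$.

Given $(H_{t-1},p_t)$, the token $\tilde Y$ is independent of $U$ and has the same law as $Y_t$. So $\mathbb E[U_{\tilde Y}]=\mathbb E[M_{t-1}(Y_t)]$, and

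$$\mathbb E[U_{Y_t}]-\mathbb E[U_{\tilde Y}]\le\mathbb E\|M_t-M_{t-1}\|_2 .$$

Martingale increments are orthogonal, so $\sum_t\mathbb E\|M_t-M_{t-1}\|_2^2\le\sum_v\mathrm{Var}(U_v)=N/12$. By Cauchy–Schwarz, the right side above averages to at most $\sqrt{N/(12T)}$ over $t\le T$. Doubling this and adding (3) proves (i).

**Part (ii).** In each round, use a fresh coin to run PFR with probability $\lambda_1$, MSE with probability $\lambda_2$, and unkeyed speculative sampling otherwise.

PFR rejects with probability at most $2D/(1+D)\le2D$ (Daliri et al., 2025), and the other two with probability $D$. So $\rho\le\lambda_1$. PFR and unkeyed sampling have output law $p_t$ under any learner, so $\beta\le\lambda_2$. With a perfect draft, PFR and MSE both commit $Z_{p_t}$, while unkeyed sampling has strength zero. Finally, $2\Delta(p)=(n-1)/(n+1)$ for uniform $p$. ∎

### A.5 Proof of Theorem 4

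Let $V_\kappa(q)$ be the law of the proposal given the key. For a triple, put $x=V_\kappa(r)_a$ and $y=V_\kappa(r')_k$. Both have mean $r_a$.

*The bias.* A perfect draft is always accepted, so given the key it commits $a$ with probability $x$. In a maximal coupling of $r'$ and $r$, the events $\{X=k\}$, $\{Y=a\}$ and $\{X\ne Y\}$ coincide almost surely. Given the key, the draft $r'$ therefore commits $a$ with probability $y$, and survives $t$ rounds with probability $(1-y)^t$. Thus

$$\Pr[Y_{t+1}=a]=\mathbb E\big[(1-y)^t\,y+(1-(1-y)^t)\,x\big], \tag{4}$$

and $b_t=\langle(1-y)^t(x-y)\rangle$. Averaging with the swapped expression gives

$$b_t=\tfrac12\big\langle\big((1-y)^t-(1-x)^t\big)(x-y)\big\rangle .$$

The integrand is nonnegative and vanishes only if $x=y$. So the $b_t$ are either all positive or all zero. Since $\sum_{t\ge1}(1-z)^t/t=-\log z$, monotone convergence gives

$$\sum_{t\ge1}\frac{b_t}t=\frac12\Big\langle(x-y)\log\frac xy\Big\rangle. \tag{5}$$

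Here the integrand is $0$ if $x=y$, and $+\infty$ if exactly one of $x,y$ is zero.

*The detector.* Since $\langle x\rangle=\langle y\rangle=1$, the functions $x$ and $y$ are densities of two probability measures $\mu$ and $\nu$ on pairs (triple, key). The right side of (5) is $\frac12[\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)]$.

Under $\mu$, the token $a$ is the one committed with a perfect draft, so locality gives $(U_a,U_k)\sim P_1\otimes P_0$. By the swap, $(U_a,U_k)\sim P_0\otimes P_1$ under $\nu$. By data processing, each of the two divergences is at least $\mathrm{KL}(P_1\|P_0)+\mathrm{KL}(P_0\|P_1)$. This proves the inequality, and the strict positivity when $P_1\ne P_0$.

*Sharpness.* Use standard verification with a damped form of one tournament layer (Dathathri et al., 2024):

$$V_\kappa(q)_v=q_v\Big(1+\tfrac12\big(U_v-\textstyle\sum_uq_uU_u\big)\Big).$$

This law has mean $q$, so the decoder is offline unbiased and has optimal acceptance. It is also local. Let $p$ be uniform on $n$ tokens, and put $\xi(u)=1+\frac12(u-\frac12)$.

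Both $nx$ and $ny$ lie in $[\frac12,\frac32]$. As $n\to\infty$, they converge in probability to $\xi(U_a)$ and $\xi(U_k)$. By bounded convergence, (5) tends to $\int_0^1(\xi-1)\log\xi>0$. The density of $P_1$ is $1+\frac12(1-\frac1n)(u-\frac12)$, so the Jeffreys divergence has the same limit.

*Gumbel-max proposals.* Here $x,y\in\{0,1\}$, so (4) equals $\mathbb E[xy]$. We have $xy=1$ exactly when two independent exponential clocks of rate $r_a$ both ring before an independent clock of rate $1-r_a$. This has probability $\frac{2r_a}{1+r_a}\cdot r_a$. The deficit is then $r_a(1-r_a)/(1+r_a)$, which sums over $a$ to $2\Delta(p)$. ∎

### A.6 Proofs for Section 5

**Proposition 1.** The variable $B$ is the same in all rounds and is independent of $S$. If $B<e^{-\varepsilon}$, no proposal is ever rejected, the parameters never change, and $X_t=Z_{q_t^0}$.

Let $G$ be the event that the smallest ratio $S_v/p_t(v)$ is below all the others by a factor greater than $e^{2\varepsilon}$. On $G$, every admissible draft proposes $Z_{p_t}$, so again $X_t=Z_{q_t^0}$. Comparing exponential clocks,

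$$\Pr[G]=\sum_a\frac{p_t(a)}{p_t(a)+e^{2\varepsilon}(1-p_t(a))}\ge e^{-2\varepsilon}.$$

Hence $\Pr[X_t\ne Z_{q_t^0}]\le(1-e^{-\varepsilon})(1-e^{-2\varepsilon})\le2\varepsilon^2$. Since $Z_{q_t^0}\sim q_t^0$, the coupling inequality gives the claim. ∎

In the third row of Table 1, the second output differs from $Z_q$ exactly when $Z_q=1$, $Z_p=2$ and $B\ge10/11$. Token 1 therefore has probability $0.55-0.05/11=6/11$.

**Proposition 2.** The first response begins with $z=Z_p$. The two labels are $p$ and the point mass $\delta_z$, so the refitted draft is $q=(p+\delta_z)/2$. Only the relative weight of $z$ has increased, so $Z_q=z$.

The first token did not depend on $B$ or on the residual randomness. Given $z$, the next response therefore begins with $z$ with probability $2p_z/(1+p_z)$, and with $v\ne z$ with probability $p_v/(1+p_z)$. Averaging over $z\sim p$ gives

$$\frac{2p_v^2}{1+p_v}+\sum_{z\ne v}\frac{p_zp_v}{1+p_z}=p_v\Big(\frac{p_v}{1+p_v}+\sum_z\frac{p_z}{1+p_z}\Big),$$

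which is the stated formula. The factor in parentheses is strictly increasing in $p_v$, so it is constant on the support only if $p$ is uniform there. ∎
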